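# Exact sampling of determinantal point processes in $O(nk+k^\omega)$ time

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) draws a subset $S$ of $\{1,\dots,n\}$ with probability proportional to the principal minor $\det(L_S)$ of a positive semi-definite matrix $L$. Dereziński, Calandriello and Valko showed that an exact sample of expected size $k$ can be drawn in time $\widetilde O(nk^6+k^9)$, and further samples in time $\widetilde O(k^6)$. We give an exact sampler, for both DPPs and fixed-size $k$-DPPs, whose first sample takes expected time $O(nk+k^\omega)$, where $\omega$ is any constant above the matrix multiplication exponent. This also improves on the $\widetilde O(nk^{\omega-1})$ bound known for approximate sampling, and we prove that the term $nk$ is necessary. After a one-time cost of $O(nk^{\omega-1})$, each further independent exact sample takes expected time $O(k^\omega)$. The bounds have no logarithmic factors and hold for every spectrum.

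## 1 Introduction

Let $L$ be an $n\times n$ positive semi-definite (psd) matrix, and let $L_S$ be its principal submatrix on $S\subseteq[n]=\{1,\dots,n\}$. The determinantal point process $\mathrm{DPP}(L)$ is the distribution
$$\Pr(S)=\frac{\det(L_S)}{\det(I+L)}.$$
Conditioning on $|S|=k$ gives $k\text{-DPP}(L)$. Both are standard models of diverse subsets [KT12]. Typically the sample is small, while $L$ is too large to read.

Dereziński, Calandriello and Valko [DCV19] showed that exact sampling is nevertheless possible, in time $\widetilde O(n\cdot\mathrm{poly}(k))$ for the first sample and $\mathrm{poly}(k)$ for later ones. Their polynomials have degrees between 6 and 15. We reduce the cost of the first sample to that of reading $O(k)$ columns and multiplying two $k\times k$ matrices.

Let $\omega_0<2.372$ be the matrix multiplication exponent [ADV+25]. We charge unit cost for real arithmetic, comparisons, square roots, exponentials, logarithms, uniform random draws and reading an entry of $L$.

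**Theorem 1.** *Fix $\omega\in(\omega_0,3]$. Let $\mu$ be either $\mathrm{DPP}(L)$ with $k=\mathbb E|S|\ge1$, or $k\text{-DPP}(L)$ with $1\le k\le\operatorname{rank}(L)$. There is an algorithm that outputs independent sets $S_1,S_2,\dots$, each distributed exactly as $\mu$, at the following expected costs:*

*a) $S_1$ costs $O(nk+k^\omega)$;*

*b) every later $S_i$ costs $O(k^\omega)$, after a one-time cost of $O(nk^{\omega-1})$.*

The constants depend only on $\omega$, and for a DPP the algorithm does not need to know $k$. Theorem 5 shows that even approximate sampling needs $\Omega(nk)$ entries, so part a) is optimal once $n\ge20k^{\omega-1}$. Table 1 lists earlier bounds.

| | exact | target | first sample | later samples |
|---|---|---|---|---|
| [HKPV06, KT12] | yes | both | $n^3$ | $nk^2$ |
| [DCV19] | yes | DPP | $nk^6+k^9$ | $k^6$ |
| [DCV19] | yes | $k$-DPP | $nk^{10}+k^{15}$ | $k^{6.5}$ |
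| [CDV20] | yes | $k$-DPP | $nk^{6.5}+k^{9.5}$ | – |
| [ALV22] | no | $k$-DPP | $nk^{\omega-1}$ | $k^\omega$ |
| **Theorem 1** | yes | both | $nk+k^\omega$ | $k^\omega$ |

*Table 1: Worst-case costs given entry access to $L$. Logarithmic factors in earlier work are omitted. The last entry assumes the one-time cost in Theorem 1b).*

As in [DCV19], we shrink $[n]$ to a small random pool and then run a DPP on the pool. Two costs have to be removed.

First, [DCV19] obtain the pool by rejection sampling from independent proposals. This takes about $k^2$ points and leverage scores of relative accuracy about $1/k$. We instead treat the pool as a weakly repulsive point process and simulate it perfectly. This takes only $\widetilde O(k)$ points and crude overestimates of the scores, which come from the following object.

Write $L=BB^\top$, let $b_i^\top$ be the rows of $B$, and put $A=\sum_ib_ib_i^\top$. These vectors serve only as notation, since every computation uses their inner products.

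**Definition 1.** An *envelope* for $L$ is a positive definite matrix $M=\zeta I+B_C^\top WB_C$. It is stored as a number $\zeta\ge1$, a set $C$ of $m\ge1$ items and a symmetric $m\times m$ matrix $W$. Its *scores* are $l_i=b_i^\top Mb_i$, with sum $\ell$. It is *valid* if $M\succeq4(I+A)^{-1}$.

Second, computing all $n$ scores requires multiplying an $n\times m$ matrix by an $m\times m$ matrix, which exceeds the budget of Theorem 1a). Random estimates are cheaper, but they are occasionally wrong, and an exact sampler cannot ignore a rare error. We therefore run a cheap random audit. When the estimates are wrong, the audit passes so rarely that the resulting bias can be cancelled exactly in the runs where it fails.

Finally, we obtain a $k$-DPP sample from $O(1)$ DPP samples. The reductions of [DCV19, CDV20] use about $\sqrt k$.

**Related work.** The closest exact samplers are those of [DCV19] and [CDV20]. The latter can skip most items on favorable kernels. The closest approximate sampler is that of Anari, Liu and Vuong [ALV22], which has total variation error $n^{-O(1)}$. Barthelmé, Tremblay and Amblard [BTA23] sample a projection DPP in time $O(nk+k^3\log k)$, but they require an orthonormal basis as input.

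Göbel, Liu, Manurangsi and Pappik [GLMP24] turn rapidly mixing chains into exact samplers by adding a rare, slow correction. For a $k$-DPP their method takes $O(k^2\log n)$ steps of a chain on all $n$ items. Section 4 uses the same principle of a rare slow branch.

Section 2 combines the upper and lower processes of Kendall and Møller [KM00] with Fill's algorithm [Fil98, MS99, FMMR00]. Decreusefond, Flint and Low [DFL13] applied upper and lower processes to a DPP itself. We apply them to the pool, where they merge quickly. Our preprocessing follows the recursive halving scheme of [CLM+15, MM17], accelerated by stochastic trace estimation [Hut90].

## 2 Exact sampling using any envelope

**Notation.** We discard items with $L_{ii}=0$, so all scores are positive. We write $d(A)=\operatorname{tr}(A(I+A)^{-1})$, and $e_j(G)$ for the sum of the $j\times j$ principal minors of $G$. The letter $c$ denotes sufficiently large absolute constants. The size of a $\mathrm{DPP}(L)$ sample is a sum of independent Bernoulli variables with means $\lambda_j/(1+\lambda_j)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $L$ [HKPV06]. Its mean is thus $d(A)$.

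Fix an envelope and a number $r\ge1$. Put $p_i=rl_i$ and $a_i=b_i/\sqrt{p_i}$. A *pool* is a finite multiset $\sigma$ of items, whose copies count as distinct points. Let $\widetilde L_\sigma$ be the Gram matrix of $(a_i)_{i\in\sigma}$, and define
$$\widetilde A_\sigma=\sum_{i\in\sigma}a_ia_i^\top,\qquad Z(\sigma)=\det(I+\widetilde A_\sigma),\qquad \kappa(i,\sigma)=\frac{Z(\sigma+i)}{Z(\sigma)}=1+a_i^\top(I+\widetilde A_\sigma)^{-1}a_i.$$
The ratio $\kappa(i,\sigma)$ is at least 1 and decreases as $\sigma$ grows. We say that $\sigma$ *covers* if $(I+\widetilde A_\sigma)^{-1}\preceq M$. In that case $\kappa(i,\sigma)\le1+1/r\le2$.

Let $\Pi$ be the pool with independent $\mathrm{Poisson}(p_i)$ numbers of copies of the items. The next fact is a form of the regularized DPP construction of [Der19].

**Proposition 1.** *For every $f\ge0$,*
$$\mathbb E\sum_{S\subseteq\Pi}\det(\widetilde L_S)\,f(S,\Pi\setminus S)=\sum_{S\subseteq[n]}\det(L_S)\,\mathbb Ef(S,\Pi).\tag{1}$$
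*In particular, $\mathbb EZ(\Pi)=\det(I+L)$. If $S\sim\mathrm{DPP}(L)$ is independent of $\Pi$, then $\sigma=S+\Pi$ has density $Z(\sigma)/\det(I+L)$ with respect to the law of $\Pi$, and given $\sigma$ we have $S\sim\mathrm{DPP}(\widetilde L_\sigma)$. The same holds when the points carry independent uniform labels.*

Identity (1) is the multivariate Mecke formula [LP17, Theorem 4.4]. Repeated items contribute zero, and for distinct items $\det(\widetilde L_S)\prod_{i\in S}p_i=\det(L_S)$. The other claims follow by choosing $f$.

**A sliding window.** Fix an integer $T\ge3$. A *noise* $\xi$ is a Poisson process of triples $(t,i,u)$, consisting of a time, an item and a mark. It has intensity $p_i\,dt\,du$ on
$$\{0\le t<1,\ 0\le u\le1\}\ \cup\ \{1\le t<T,\ u\ge0\}.$$
Points with $u\le1$ are called *sure*.

A set $S$ and a noise generate a *path* $X$, which is a set of pairs $(t,i)$. Write $X_t$ for the *window* of its points with times in $(t-1,t)$. On $[0,1)$, the path consists of the noise points and the elements of $S$, the latter placed at independent uniform times. For $t\ge1$, in order of time,
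$$\text{a noise point }(t,i,u)\text{ joins }X\quad\Longleftrightarrow\quad u\le\kappa(i,X_t).\tag{2}$$

We also build lower and upper paths $X^-\subseteq X^+$ on $[1,T)$. They use only the noise points with $u\le2$ and do not depend on $S$. On $[1,2)$, the lower path takes the sure points and the upper path takes all points. Afterwards a point joins $X^-$ if $u\le\kappa(i,X_t^+)$, and joins $X^+$ if $u\le\kappa(i,X_t^-)$.

**Definition 2.** A noise is *good* if

1. for each $j=0,\dots,2T-1$, its sure points with times in $(j/2,(j+1)/2)$ cover; and
2. $X_T^-=X_T^+$. We denote this common window by $\phi(\xi)$.

Under the first condition, every window $X_t$ with $t\ge1$ covers, so no point with $u>2$ joins $X$. Induction on time, with the monotonicity of $\kappa$, gives $X^-\subseteq X\subseteq X^+$ on $[1,T)$. A good noise therefore forces $X_T=\phi(\xi)$, whatever $S$ was.

Below, *reflection* means the map $t\mapsto T-t$, and fresh noises are generated only for marks $u\le2$.

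> **Algorithm 1** (one attempt at sampling $\mathrm{DPP}(L)$)
>
> 1. Draw a noise $\xi$. If it is not good, fail. Otherwise set $z=\phi(\xi)$.
> 2. Reflect $z$, extend it to $[0,T)$ by rule (2) with fresh noise, and reflect the result. Call this path $X$.
> 3. Draw a subset $S\sim\mathrm{DPP}(\widetilde L_{X_1})$ of the points of $X_1$.
> 4. Build a noise $\xi'$. Give the points of $X_1\setminus S$ uniform marks in $[0,1]$. Give each $(t,i)\in X$ with $t\ge1$ a uniform mark in $[0,\kappa(i,X_t)]$. Add the points of a fresh noise that have $t\ge1$ and $u>\kappa(i,X_t)$.
> 5. If $\xi'$ is good, return the items of $S$. Otherwise fail.

**Theorem 2.** *Let $\mathcal G$ be the event that a noise is good. For any envelope, valid or not, Algorithm 1 returns each set $S_0$ with probability $s\det(L_{S_0})/\det(I+L)$, where*
$$\Pr(\mathcal G)^2\le s\le\Pr(\mathcal G)\le\Pr(\Pi\text{ covers}).$$

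**Proof.** Consider the ideal experiment in which $S\sim\mathrm{DPP}(L)$ and an independent noise generate $X$. We first show that the law of $X$ is invariant under reflection.

Use Proposition 1 and the likelihood formula for a process with a given conditional intensity [DV03, Section 7.2]. The density of $X$ with respect to the Poisson process of intensity $p_i\,dt$ is
$$\frac{Z(X_1)}{\det(I+L)}\prod_{(t,i)\in X,\ t>1}\kappa(i,X_t)\ \exp\Big(-\int_1^T\sum_ip_i\big(\kappa(i,X_t)-1\big)\,dt\Big).$$
Reflection leaves the integral unchanged, since it only reverses the order of the windows. As the window slides, $Z$ is multiplied by $\kappa(i,X_t)$ when $(t,i)$ enters, and divided by $\kappa(i,X_{t+1})$ when it leaves. Hence
$$Z(X_1)\prod_{(t,i)\in X,\ t>1}\kappa(i,X_t)=Z(X_T)\prod_{(t,i)\in X,\ t<T-1}\kappa(i,X_{t+1}).$$
The right side is the left side evaluated on the reflected path. This proves the invariance.

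Suppose for now that the algorithm generates all marks. By the invariance, line 2 samples the ideal law of $X$ given $X_T=z$. By Proposition 1, line 3 samples $S$ given $X$. After time 1, the path constrains the noise only in the region $u\le\kappa(i,X_t)$, where it prescribes the times and items but not the marks. Thus line 4 samples the noise given $(S,X)$. Together, lines 2–4 sample the ideal pair $(S,\xi)$ given $X_T=z$.

Put $\pi(z)=\Pr(\mathcal G\mid X_T=z)$. On $\mathcal G$ we have $X_T=\phi(\xi)$, so line 1 produces $z$ with sub-probability law $\pi(z)\Pr(X_T\in dz)$. The probability of returning $S_0$ is therefore
$$\mathbb E\big[\pi(X_T)\mathbf 1_{\mathcal G}\mathbf 1_{S=S_0}\big]=\mathbb E\big[\pi(\phi(\xi))\mathbf 1_{\mathcal G}\big]\Pr(S=S_0),$$
because $S$ and $\xi$ are independent in the ideal experiment. The first factor is $s=\mathbb E\,\pi(X_T)^2$, which lies between $\Pr(\mathcal G)^2$ and $\Pr(\mathcal G)$. The last inequality of the theorem holds because the sure points in $[0,1)$ form a copy of $\Pi$.

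It remains to justify omitting the marks above 2. Goodness does not depend on them. In line 2, the full and truncated versions agree until a point with $u>2$ is admitted, and the window at that moment does not cover. If this happens, both paths have a window that does not cover. All sure points of $\xi'$ belong to the path, so both versions then fail in line 5. ∎

## 3 Conditions for fast coalescence

We now bound the number of attempts, the cost of one attempt and the cost of finding an envelope. Fix $\nu\in(\omega_0,\omega)$, so that $N\times N$ matrices can be multiplied in time $O(N^\nu)$.

**Bounding the number of attempts.** We use a standard guarantee for ridge leverage score sampling.

**Proposition 2.** *Suppose $p_i\ge r\,b_i^\top(I+A)^{-1}b_i$. Let $\widehat A=\sum_iN_ib_ib_i^\top/\mathbb EN_i$, where the $N_i$ are independent and either all $\mathrm{Poisson}(p_i)$ or all $\mathrm{Bernoulli}(\min\{1,p_i\})$. With probability at least $1-c(1+d(A))e^{-r/c}$,*
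$$\tfrac12(I+A)\preceq I+\widehat A\preceq\tfrac32(I+A).$$

This is the intrinsic-dimension Bernstein inequality [Tro15, Theorem 7.7.1]. After conjugation by $(I+A)^{-1/2}$, the centered Bernoulli summands have norm at most $1/r$ and total variance at most $A(I+A)^{-1}/r$. The Poisson case follows by splitting each vector into many equal pieces and passing to the limit.

**Theorem 3.** *If the envelope is valid and $r=T\ge c\log(2+\ell)$, then $\Pr(\mathcal G)\ge3/4$. An attempt thus succeeds with probability at least $1/2$.*

**Proof.** Validity gives $d(A)\le\ell$. The sure points $\sigma$ of a half-unit interval have intensities $p_i/2$. By Proposition 2, with probability at least $7/8$, all $2T$ of these pools satisfy
$$I+\widetilde A_\sigma\succeq\tfrac12(I+2\widetilde A_\sigma)\succeq\tfrac14(I+A).$$
In particular they cover. Condition on sure points with this property. The remaining noise is still Poisson.

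For $t\ge2$, put $H_\pm=I+\widetilde A_{X_t^\pm}$. Then $A\preceq4H_-$ and $H_+^{-1}\preceq H_-^{-1}\preceq M$. Points enter $X^+\setminus X^-$ at rate
$$\begin{aligned}\sum_ip_i\big(\kappa(i,X_t^-)-\kappa(i,X_t^+)\big)&=\operatorname{tr}\big(A(H_-^{-1}-H_+^{-1})\big)\\&\le4\operatorname{tr}\big((H_+-H_-)H_+^{-1}\big)\ \le\ \frac4r\,|X_t^+\setminus X_t^-|,\end{aligned}$$
where the last step uses $a_i^\top Ma_i=1/r$.

Let $D_j$ be the expected number of points of $X^+\setminus X^-$ with times in $[j,j+1)$. Then $D_1=r\ell$, and $D_j\le\frac4r(D_{j-1}+D_j)$ for $j\ge2$. For $r\ge12$ this gives $D_j\le D_{j-1}/2$. Hence $\Pr(X_T^+\ne X_T^-)\le r\ell\,2^{2-T}\le1/8$. ∎

**Bounding the cost of an attempt.** The following routines use known techniques (see Appendix A).

**Lemma 1.** *Given an envelope and $N$ points with Gram matrix $G$, each of the following takes $\widetilde O((N+m)^\nu)$ operations:*

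1. *computing their scores, testing whether they cover, and computing the pseudoinverse, a column basis and the characteristic polynomial of $G$;*
2. *sampling exactly from $\mathrm{DPP}(G)$ or from a fixed-size DPP of $G$;*
3. *evaluating all the thresholds, and making all the decisions, for $X$ or $X^\pm$ on these points.*

An attempt involves a Poisson number of points, with mean $O(rT\ell)$. Apart from drawing these points, its expected cost is therefore
$$(m+\ell)^\nu\cdot\mathrm{poly}\big(r,T,\log(2+m+\ell)\big).\tag{3}$$
Taking $G=L$ in Lemma 1 also gives a *slow sampler*, which draws exactly from $\mu$ in time $\mathrm{poly}(n)$.

**Bounding the cost of the envelope.** We write *w.h.p.* for probability at least $1-n^{-c_1}$. The constant $c_1$ is chosen much larger than the exponents of all $\mathrm{poly}(n)$ bounds below, which do not depend on it. Such failure events then contribute $O(1)$ to expected costs. We may assume that $n$ exceeds a constant, since otherwise the slow sampler suffices.

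Put $F=n^{(\omega-\nu)/15}$. Considering the cases $n\le k^3$ and $n>k^3$ shows that
$$F^5k^\nu\le nk+k^\omega.\tag{4}$$

Split the items into *blocks* of size $\lceil m^{\nu-2}\rceil$, with one possibly smaller block. Halve each block recursively to form a binary tree. For a node $v$, viewed as a set of items, let $R_v=B_vMB_v^\top$. Then $\operatorname{tr}R_v=\sum_{i\in v}l_i$. A *probe* evaluates
$$g^\top R_vg=\zeta\,g^\top L_vg+(L_{C,v}\,g)^\top W(L_{C,v}\,g)$$
for a vector $g$. If the products with $W$ are done together, a batch of $N$ probes costs $O((N+m)m^{\nu-1})$. In particular, probing every block once costs $O(nm+m^\nu)$.

For a psd matrix $R$ and standard Gaussian vectors, Markov's inequality and the identity $\mathbb Ee^{-tg^\top Rg/2}=\det(I+tR)^{-1/2}$ give
$$\Pr\big(g^\top Rg>y\operatorname{tr}R\big)\le\sqrt2\,e^{-y/4},\qquad\Pr\Big(\frac1N\sum_{j=1}^Ng_j^\top Rg_j\le y\Big)\le\Big(\frac{e}{\det(I+R/y)}\Big)^{N/2}.\tag{5}$$
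Thus the average of $O(1)$ Gaussian probes is w.h.p. within a factor $F$ of $\operatorname{tr}R_v$. Appendix B uses these estimates to prove the next lemma. For integer $k$, write $\Lambda(A)=\sum_{j\ge k}\lambda_j(A)$.

**Lemma 2.** *In expected time $O(nk+k^\omega)$, one can compute a scale $\bar\alpha>0$ and an envelope for $\bar\alpha L$ with the following properties.*

- *W.h.p. the envelope is valid, $m=O(k)$ and $\ell=O(Fk)$.*
- *$\mathbb E(m+\min\{\ell,n^2\})^3=O(k^3)$.*
- *For a DPP, $\bar\alpha=1$. For a $k$-DPP, w.h.p. $100k\le\bar\alpha\Lambda(A)\le6400k$.*

**Proof of Theorem 1b) for DPPs.** In one round of preparation, apply Lemma 2 and compute all scores, in time $O(nm^{\nu-1})$. Discard the round if $\ell>n^2$. Otherwise build an alias table for the scores, set $r=T=\lceil c\log(2+\ell)\rceil$ and make one trial attempt. Keep the first round whose trial succeeds.

Each round is kept with probability $\pi_0=\Omega(1)$, so preparation has expected cost $O(nk^{\omega-1})$. Every later sample is produced by fresh attempts, repeated until one succeeds. By Theorem 2, these samples are i.i.d. from $\mu$ given the preparation, and hence also unconditionally.

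Consider an envelope with success probability $s$ and expected cost $t_0$ per attempt. A sample costs $t_0/s$ in expectation. The trial reweights the probability of this envelope by $s/\pi_0$, so the factors of $s$ cancel. By (3), $t_0=O((m+\ell)^\omega)$. The moment bound in Lemma 2 now gives expected cost $O(k^\omega)$ per sample. ∎

## 4 Exact sampling without computing the scores

For the first sample, we replace the scores by a *budget* $h_v>0$ for each block. We set $h_v$ to $F^2$ times a probe estimate of $\operatorname{tr}R_v$, and write $h=\sum_vh_v$. W.h.p.,
$$F\operatorname{tr}R_v\le h_v\le F^3\operatorname{tr}R_v\quad\text{for every block }v.\tag{6}$$
A block is *overloaded* if $\operatorname{tr}R_v>h_v$. The lemmas of this section hold for every envelope and all positive budgets.

**Drawing the noise.** Take $\theta=\Theta(\log n)$ so large that $\theta\ge4$ and $\varepsilon=2\theta e^{-\theta/4}\le n^{-c_1}$.

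**Lemma 3.** *There are weights $w_i\in(0,1]$, equal to 1 outside overloaded blocks, with the following properties.*

1. *For any $x>0$, we can draw independent $\mathrm{Poisson}(xw_il_i)$ numbers of copies of the items. In expectation this takes $O(x\theta h\log n)$ probes, in $O(\log n)$ batches, and $x\varepsilon h\cdot\mathrm{poly}(n)$ further work.*
2. *A coin with heads probability $w_i$ can be flipped in expected time $\mathrm{poly}(n)$.*

**Proof.** Let $\mathcal N$ be standard Gaussian measure. For each node put $Q_v(dg)=g^\top R_vg\ \mathcal N(dg)$.

We first generate a Poisson process of vectors for each block $v$. Write $u=g^\top R_vg/h_v$.

- Propose $\mathrm{Poisson}(x\theta h_v)$ standard Gaussian vectors, and keep each with probability $(u/\theta)\mathbf 1_{u\le\theta}$. The kept vectors have intensity $xQ_v$ restricted to $u\le\theta$.
- Make $\mathrm{Poisson}(x\varepsilon h_v)$ slow calls. Each computes $R_v$ and stops if $v$ is overloaded. Otherwise it draws a centered Gaussian $g$ with covariance $(I-R_v/(2h_v))^{-1}$. Its density with respect to $\mathcal N$ is $De^{u/4}$, where $D=\det(I-R_v/(2h_v))^{1/2}\ge2^{-1/2}$. The call keeps $g$ with probability $u\mathbf 1_{u>\theta}/(\varepsilon De^{u/4})$, which is at most 1.

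We implement both steps by drawing the total count and assigning blocks with an alias table. For a block that is not overloaded, the total intensity is exactly $xQ_v$.

Next, each kept vector descends its tree. At a node with children $v_1,v_2$, split $g=(g_1,g_2)$ and move to $(v_j,g_j)$ with probability proportional to $y_j=g_j^\top R_{v_j}g_j$. The difference $g^\top R_vg-y_1-y_2$ is odd in $g_2$, while $y_2$ is even. Therefore
$$\int g^\top R_vg\ \frac{y_1}{y_1+y_2}\ \mathcal N(dg_2)=y_1,$$
and symmetrically for the other child. So one step maps $Q_v$ to $Q_{v_1}$ and $Q_{v_2}$. At leaf $i$, the total mass is $l_i$.

In an overloaded block, define $w_i$ as the fraction of this mass that started from $u\le\theta$. It is positive, because this region contains a neighborhood of the origin. Vectors descend independently, so the leaf counts are independent Poisson variables with the claimed means.

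To flip the coin for an item of an overloaded block, reverse the descent. At the leaf, $g_i$ has density $g_i^2$ with respect to $\mathcal N$, so it is a randomly signed $\chi_3$ variable. Given the vector $g_1$ at a child, the sibling's vector has density $g^\top R_vg/(y_1+y_2)\le2$, and can be drawn by rejection. At the root, report whether $u\le\theta$. ∎

With this noise, Algorithm 1 is exactly the algorithm for the vectors $\sqrt{w_i}\,b_i$, with the same $M$ and the same $a_i$. By Theorem 2, a successful attempt has law
$$\mu_w(S)=\frac{\mu(S)\prod_{i\in S}w_i}{\rho},\qquad\rho=\mathbb E_{S\sim\mu}\prod_{i\in S}w_i.$$
Let $s$ denote the success probability of such an attempt.

**Lemma 4.** *We have $\rho\ge s\prod_{v\text{ overloaded}}\det(I+R_v)^{-1}$.*

**Proof.** Let $\Delta=\sum_i(1-w_i)b_ib_i^\top$, let $\Pi_w$ be the Poisson pool with intensities $w_ip_i$, and put $Y(\sigma)=\det(I+\Delta+\widetilde A_\sigma)$. Proposition 1 gives $\mathbb EZ(\Pi_w)=\det(I+A-\Delta)$. After a change of basis by $(I+\Delta)^{-1/2}$, it also gives $\mathbb EY(\Pi_w)=\det(I+A)$. Hence $\rho=\mathbb EZ/\mathbb EY$.

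Both $Y$ and
$$Z/Y=\det\big(I+\Delta^{1/2}(I+\widetilde A_\sigma)^{-1}\Delta^{1/2}\big)^{-1}$$
increase with $\sigma$. Increasing square-integrable functions of a Poisson process are positively correlated [LP17, Theorem 20.4]. Thus
$$\rho\ge\mathbb E[Z/Y]\ge\frac{\Pr(\Pi_w\text{ covers})}{\det(I+M^{1/2}\Delta M^{1/2})}.$$
The numerator is at least $s$ by Theorem 2. If $U$ is the union of the overloaded blocks, the denominator is at most $\det(I+B_UMB_U^\top)$. Fischer's inequality bounds this by the product of the block determinants. ∎

**Auditing the budgets.** Fix an integer $K=\Theta(\log n)$ with $K\ge4$. The *audit* passes if both of the following hold:

- at least one of $K$ fresh attempts succeeds;
- for every block $v$, the average of $4\lceil h_v\rceil+4$ fresh Gaussian probes is at most $h_v/(2K)$.

Let $q$ be its passing probability. The same determinant governs the Gaussian lower tail in (5) and the loss in Lemma 4, which gives the following bound.

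**Lemma 5.** *If some block is overloaded, then $q\le\rho/2$. If also $h\le n^2$ and $r,T=O(\log n)$, we can sample from $(\mu-q\mu_w)/(1-q)$ in expected time $\mathrm{poly}(n)$.*

**Proof.** For an overloaded block, put $D=\det(I+2KR_v/h_v)$. Then $D\ge1+2K>e^2$. Bernoulli's inequality, applied to each eigenvalue, gives $D^{\lceil h_v\rceil}\ge\det(I+R_v)$. By (5), the block passes with probability at most
$$(e/D)^{2\lceil h_v\rceil+2}\le D^{-\lceil h_v\rceil-1}\le\frac1{2K\det(I+R_v)}.$$
The first test passes with probability at most $Ks$. All tests are independent, so Lemma 4 gives $q\le\rho/2$.

For the second claim, consider the following experiment. Draw $S\sim\mu$ with the slow sampler, and flip a $w_i$-coin for each $i\in S$. Let $E$ be the event that all coins are heads. Then $\Pr(S,E)=\rho\mu_w(S)$.

If $E$ fails, output $S$. If $E$ holds, restart with probability $q/\rho$, and otherwise output $S$. One round outputs $S$ with probability $\mu(S)-q\mu_w(S)$, as required. The expected number of rounds is $1/(1-q)\le2$.

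It remains to flip a $q/\rho$-coin without knowing either number. The audit is a $q$-coin, and an independent copy of $E$ is a $\rho$-coin. Repeatedly choose one of the two at random and flip it, until heads appears. This takes at most $2/\rho$ flips in expectation. The winner is the audit with probability $y=q/(q+\rho)\le1/3$.

For $y\le1/3$, a $2y$-coin can be simulated from $O(1)$ expected flips of a $y$-coin [NP05; Hub16, Theorem 1]. Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and report heads if $J$ independent $2y$-coins are all heads. This has probability $\sum_{j\ge1}y^j=q/\rho$. It costs $\mathrm{poly}(n)/\rho$ in expectation, and a round needs it only with probability $\rho$. ∎

> **Algorithm 2** (first sample)
>
> 1. Compute an envelope by Lemma 2, and then the budgets. Set $r=T=\lceil c\log n\rceil$. If $h>n^2$, return a slow sample.
> 2. Run the audit. If it passes, make fresh attempts until one succeeds, and return its output.
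> 3. Otherwise compute every $R_v$. If no block is overloaded, return a slow sample. If some block is overloaded, return a sample from Lemma 5.

**Proof of Theorem 1a) for DPPs.** Condition on the outcome of line 1, and assume $h\le n^2$. If no block is overloaded, both remaining branches have law $\mu$. Otherwise the output has law $q\mu_w+(\mu-q\mu_w)=\mu$. The sampler is therefore exact.

For every outcome of line 1, the remaining expected cost is $\mathrm{poly}(n)$. Indeed, the expected number of attempts after the audit is $q/s\le K$, or zero if $s=0$.

W.h.p. the envelope is valid, $m=O(k)$, $\ell=O(Fk)$ and (6) holds. Then $h=O(F^4k)\le n^2$, all $w_i=1$, and $s\ge1/2$. By the first bound in (5), the audit passes w.h.p. Its probes cost $O(nk+F^4k^\nu)$. By (3) and Lemma 3, all attempts together have expected cost $O(F^5k^\nu)$. The claim follows from (4). ∎

**Discussion.** Each audit pays for one exact sample, which is why Theorem 1b) computes the scores instead. Beyond $O(nk+k^\omega)$, that step needs only $O(1)$ expected products of an $n\times O(k)$ matrix with an $O(k)\times O(k)$ matrix. For every $\delta>0$ there is an $a$ such that these cost $O(nk^{1+\delta})$ whenever $n\ge k^a$ [LR83]. We do not know whether the one-time cost can be reduced to $O(nk+k^\omega)$ in general. Our bounds concern exact arithmetic, and we make no claim about numerical stability or practical speed.

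## 5 Reduction from DPPs to k-DPPs with constant overhead

As in [DCV19], we rescale the kernel, which leaves its $k$-DPP unchanged. Let $M$ be the envelope for $\bar\alpha L$ from Lemma 2. For $\alpha\le\bar\alpha$, the matrix $(\bar\alpha/\alpha)M$ is an envelope for $\alpha L$ with the same scores and the same matrices $R_v$. It is valid if $M$ is, because $(\bar\alpha/\alpha)(I+\bar\alpha A)^{-1}\succeq(I+\alpha A)^{-1}$.

We choose $\alpha$ by a binary search in the manner of [CDV20] (proof in Appendix C).

**Lemma 6.** *If the high-probability conclusions of Lemma 2 hold, then $O(\log^2n)$ attempts of Algorithm 1 suffice to find, w.h.p., a scale $\alpha\le\bar\alpha/2$ with $\Pr_{\mathrm{DPP}(\alpha L)}(|S|\ge k)\in[1/4,3/4]$.*

From now on we write $L$ and $M$ for the rescaled kernel and envelope. Put $P_k=e_k(L)/\det(I+L)$. Waiting for a sample of size $k$ takes $1/P_k$ trials, which can be of order $\sqrt k$. We instead surround the sample by a pool and choose $k$ points from that pool.

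Let $\Pi'$ be the Poisson pool with intensities $2p_i$, and define
$$\psi(\sigma)=\frac{e_k(\frac12\widetilde L_\sigma)}{\det(I+\frac12\widetilde L_\sigma)},\qquad\beta(\sigma)=\max\Big\{1,\ \tfrac13\sqrt{\big(d(2\widetilde A_\sigma)-k\big)_+}\Big\}.$$

> **Algorithm 3** (one attempt at sampling $k\text{-DPP}(L)$)
>
> 1. Run Algorithm 1, and fail if it fails. Otherwise let $S$ be its output and set $\sigma=S+\Pi'$.
> 2. If $\psi(\sigma)=0$, fail. Otherwise draw $S'\sim k\text{-DPP}(\widetilde L_\sigma)$.
> 3. Return the items of $S'$ with probability $\psi(\sigma)\beta(\sigma\setminus S')$. Otherwise fail.

**Theorem 4.** *For any envelope, the output of Algorithm 3, given success, has law $k\text{-DPP}(L)$. Its success probability is $sP_k\,\mathbb E\beta(\Pi')$, and $P_k\,\mathbb E\beta(\Pi')\le1$.*

*The success probability is $\Omega(1)$ if $M/2$ is a valid envelope for $2L$, $r=T\ge c\log(2+\ell)$ and $\Pr_{\mathrm{DPP}(L)}(|S|\ge k)\in[1/4,3/4]$.*

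**Proof.** *The acceptance probability is at most 1.* Since $\beta$ increases with $\sigma$, it suffices to show $\psi(\sigma)\le3/\sqrt x$ whenever $x=d(2\widetilde A_\sigma)-k>0$.

The number $\psi(\sigma)$ is the probability that a sample from $\mathrm{DPP}(\frac12\widetilde L_\sigma)$ has size $k$. Let this size have mean $m_\sigma$ and variance $V_\sigma$. Summing $\frac{4u}{1+4u}-\frac u{1+u}\le\frac{3u}{(1+u)^2}$ over the eigenvalues gives $x\le m_\sigma-k+3V_\sigma$.

The characteristic function of the size has modulus at most $e^{-2V_\sigma t^2/\pi^2}$ on $[-\pi,\pi]$, so Fourier inversion gives $\psi\le V_\sigma^{-1/2}$. This settles the case $V_\sigma\ge x/6$. Otherwise $m_\sigma-k\ge x/2$, and Chebyshev's inequality gives $\psi\le\min\{1,2/(3x)\}\le3/\sqrt x$.

*Exactness.* Apply Proposition 1 with intensities $2p_i$. Given that line 1 succeeds, $\sigma$ has density $\det(I+\frac12\widetilde L_\sigma)/\det(I+L)$ with respect to the law of $\Pi'$. The factor $\psi(\sigma)$ cancels both this numerator and the normalizing constant in line 2. By (1), a given $k$-set $S_0$ is returned with probability
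$$\frac{\det(L_{S_0})}{\det(I+L)}\,\mathbb E\beta(\Pi').$$
This is proportional to $\det(L_{S_0})$. Its sum over $S_0$ is $P_k\,\mathbb E\beta(\Pi')$, which is a probability and hence at most 1.

*Efficiency.* Theorem 3 gives $s\ge1/2$. Let $V$ be the variance of $|S|$ under $\mathrm{DPP}(L)$. The law of $|S|$ is unimodal. So on one of the sets $\{j\ge k\}$ and $\{j<k\}$, each of mass at least $1/4$, every atom is at most $P_k$. Chebyshev's inequality puts mass at least $1/8$ of that set within $\sqrt{8V}$ of the mean. Hence $P_k=\Omega(1/(1+\sqrt V))$.

It remains to show that $\mathbb E\beta(\Pi')=\Omega(1+\sqrt V)$. Since $\Pr(|S|\ge k)\ge1/4$, we have $d(A)\ge k-2\sqrt V$. Comparing eigenvalue by eigenvalue, $d(2A)\ge d(A)+V/2$, and the size under $\mathrm{DPP}(2L)$ has variance at most $2V$.

Consider the ideal path from the proof of Theorem 2, for the kernel $2L$ and the envelope $M/2$. By reflection, $X_T$ has the same law as a pool as $X_1$. By Proposition 1, $d(2\widetilde A_{X_1})$ is a conditional expectation of the size of a $\mathrm{DPP}(2L)$ sample. It thus has mean $d(2A)$ and variance at most $2V$. With probability at least $1/2$, therefore,
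$$d(2\widetilde A_{X_T})\ge d(2A)-2\sqrt V\ge k+V/2-4\sqrt V.$$
With probability at least $3/4$ the noise is good. Then $X_T$ is contained in the noise points of the last unit interval with $u\le2$, and these form a copy of $\Pi'$. Hence $d(2\widetilde A_{\Pi'})-k\ge V/2-4\sqrt V$ with probability at least $1/4$. Together with $\beta\ge1$, this proves the claim. ∎

**Proof of Theorem 1 for $k$-DPPs.** Add the search of Lemma 6 to the preparation, and use Algorithm 3 as the attempt. The cost bound (3) still applies, and the proof of part b) is unchanged.

In part a), all Poisson points come from Lemma 3, and the search takes place before the audit. The search is accurate w.h.p., since w.h.p. all $w_i=1$. Exactness does not depend on its outcome.

Only Lemma 4 needs to be checked again. Let $P_k^w$ and $\Pi_w'$ be the weighted versions of $P_k$ and $\Pi'$. Let $\rho_k$ and $s_k$ be the fixed-size versions of $\rho$ and $s$. Then $\rho_k=\rho P_k^w/P_k$. Since $\Pi'_w$ is a thinning of $\Pi'$, Theorem 4 gives
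$$s_k=sP_k^w\,\mathbb E\beta(\Pi_w')\le sP_k^w\,\mathbb E\beta(\Pi')\le sP_k^w/P_k.$$
Multiplying Lemma 4 by $P_k^w/P_k$ yields the same inequality for $\rho_k$ and $s_k$. Lemma 5 and the analysis of Algorithm 2 now apply, with $s_k=\Omega(1)$ in place of $s\ge1/2$. ∎

## 6 Lower bound

The hard instance hides one outlier among clusters. Planted instances also give the $\Omega(nk)$ bound for psd low-rank approximation [MW17].

**Theorem 5.** *Let $k\ge2$ be an integer and $n\ge20k$. An algorithm that samples every $k$-DPP within total variation distance $1/10$ must read $\Omega(nk)$ entries in expectation on some input. The same holds for DPPs with expected size in $[0.99k,k]$.*

**Proof.** Give the first $k-1$ items the labels $1,\dots,k-1$. Give the remaining items, which form a set $U$, independent uniform labels in $[k-1]$. Let $L^0$ have entry 100 for equal labels and 0 otherwise. For $i\in U$, obtain $L^i$ by giving $i$ a new label of its own.

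The expected size of $\mathrm{DPP}(L^i)$ lies in $[0.99k,k]$. Under either model, a sample from $L^i$ has at most $k$ elements and contains $i$ with probability at least $0.99$.

Suppose the algorithm makes at most $Q/10$ queries in expectation, and stop it after $Q$ queries. On $L^i$, it still outputs a set of size at most $k$ containing $i$ with probability at least $0.79$.

Fix $i$, the algorithm's coins and all other labels. These determine the run on $L^i$. Consider its first $a=\lfloor(k-1)/10\rfloor$ off-diagonal queries involving $i$. With probability at least $0.9$, the original label of $i$ differs from the labels of all their other endpoints. In that case the run on $L^0$ is identical, unless it makes more than $a$ such queries.

In any run on $L^0$, at most $2Q/(a+1)\le20Q/(k-1)$ items are queried that often. Averaging over $i\in U$ gives
$$0.79\le0.1+\frac{k+20Q/(k-1)}{|U|},$$
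and hence $Q=\Omega(nk)$. ∎

## A Omitted proofs for the main algorithm

**Proof of Lemma 1.** *Part 1.* Inverses, column bases and characteristic polynomials take $\widetilde O(N^\nu)$ operations [BCS97, Chapter 16]. A rank factorization then gives the pseudoinverse. Descartes' rule of signs is exact for real-rooted polynomials, so we can also count the eigenvalues of a symmetric matrix on either side of a threshold. Scores are probes of single items.

Let $Y$ have as rows the vectors of $C$ and $\sigma$. The matrix $M-(I+\widetilde A_\sigma)^{-1}$ preserves their span and equals $(\zeta-1)I\succeq0$ on its orthogonal complement. So $\sigma$ covers exactly when $Y(M-(I+\widetilde A_\sigma)^{-1})Y^\top\succeq0$. Woodbury's identity expresses this matrix through entries of $L$.

*Part 2.* For a random-size sample, first draw the size $j$ with probability proportional to $e_j(G)$. It thus suffices to sample a $j$-DPP.

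In $O(N^\nu\log N)$ operations one can write $G=Q\Theta Q^\top$, with $Q$ orthogonal and $\Theta$ tridiagonal [Sch72, Sob25]. Let $\Theta=RR^\top$ be the Cholesky factorization, with $R$ bidiagonal, and put $Y=QR$. Then $G=YY^\top$, and $\Theta'=Y^\top Y$ is tridiagonal.

Draw a pair of $j$-sets $(S,J)$ with probability proportional to $\det(Y_{S,J})^2$. By the Cauchy–Binet formula, $S\sim j\text{-DPP}(G)$ and $J\sim j\text{-DPP}(\Theta')$. We draw $J$ first.

A principal minor of $\Theta'$ factors over maximal runs of consecutive indices. Three-term recurrences give all run minors, and all $e_i$ of all trailing submatrices, in time $O(N^2)$. Scan from left to right. At position $a$, with $i$ elements still needed, take a run of length $b\ge0$ followed by an excluded index with probability proportional to
$$\det(\Theta'_{[a,a+b-1]})\ e_{i-b}(\Theta'_{[a+b+1,N]}).$$

Given $J$, the set $S$ is the DPP whose marginal kernel $\mathcal K$ is the projection onto the span of the columns $J$ of $Y$. We sample it by block elimination [Pou20]. First sample the first half of the indices recursively from $\mathcal K_{11}$. Then sample the second half from $\mathcal K_{22}-\mathcal K_{21}(\mathcal K_{11}-E)^{-1}\mathcal K_{12}$, where the diagonal matrix $E$ indicates the indices not chosen. The total cost is $O(N^\nu)$.

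*Part 3.* The times of all possible insertions and deletions are known in advance, so we can use a look-ahead recursion as in [Har09]. For a list of steps, store $\Gamma_{ij}=a_i^\top(I+\widetilde A_\sigma)^{-1}a_j$ for the points named in the list, where $\sigma$ is the current window. For a single step, this gives the threshold $\kappa$.

For a longer list, process the first half recursively. Let $J$ be its points, and record their net changes in a diagonal matrix $D$ with entries in $\{0,\pm1\}$. Update
$$\Gamma\leftarrow\Gamma-\Gamma_{\cdot,J}\,D\,(I+\Gamma_{J,J}D)^{-1}\,\Gamma_{J,\cdot}$$
and process the second half. The inverse exists because the determinant of $I+\Gamma_{J,J}D$ is a ratio of two values of $Z$. The cost satisfies $t(N)=2t(N/2)+O(N^\nu)$, so it is $O(N^\nu)$. For $X^\pm$ we maintain two such matrices. ∎

## B Omitted proofs for the preprocessing

We first give four auxiliary lemmas. The first is Clarkson's sampling argument [Cla95].

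**Lemma 7 (halving).** *For $i\in U$ and $U'\subseteq U$, let $f_i(U')\in[0,1]$ be nonincreasing in $U'$. Suppose that $\sum_{i\in U'}f_i(U'\setminus i)\le k'$ for every $U'$. If $U'$ keeps each element independently with probability $1/2$, then w.h.p. $\sum_{i\in U}f_i(U')=O(k'\log n)$.*

**Proof.** If $U''$ keeps each element with probability $y$, then
$$\mathbb E\sum_if_i(U'')\le\sum_i\mathbb Ef_i(U''\setminus i)=\frac1y\,\mathbb E\sum_{i\in U''}f_i(U''\setminus i)\le\frac{k'}y.$$
Couple $U'$ to contain $N=O(\log n)$ independent such sets with $y=1/(2N)$. Each has sum at most $4Nk'$ with probability at least $1/2$. W.h.p. one of them does, and monotonicity completes the proof. ∎

The next lemma uses the idea of precision sampling [AKO11].

**Lemma 8 (search).** *Given an envelope and a set $U$, put $\Phi=1+\sum_{i\in U}\min\{1,l_i\}$. Let $r=\Theta(\log n)$, and let the $u_i$ be independent and uniform on $[0,1]$. W.h.p., the set $\{i\in U:u_i\le rl_i\}$ has size $O(\Phi\log^2n)$ and is found in time*
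$$O\big(|U|m+(F^2\Phi+m)\,m^{\nu-1}\log^3n\big).$$

**Proof.** We seek the items with $y_i=rl_i/u_i\ge1$. Build blocks and trees on $U$. By scaling the coordinates of Gaussian probes, we can estimate $\sum_{i\in v}y_i$ within a factor $F$ at any node, w.h.p. Start from the blocks, and expand every node whose estimate is at least $1/F$. At the leaves, compute $y_i$ exactly. This finds every required item.

An expanded node has $\sum_{i\in v}\min\{1,y_i\}\ge F^{-2}$. So at most $F^2Y$ nodes are expanded at each depth, where $Y=\sum_i\min\{1,y_i\}$. The output has size at most $Y$.

For $a\le1$ we have $\mathbb E\min\{1,a/u_i\}=a(1+\ln(1/a))\le a(1+\ln n)+1/n$. Hence $\mathbb EY=O(\Phi\log^2n)$, and a Chernoff bound gives the same estimate w.h.p. Processing each depth as one batch gives the running time. ∎

**Lemma 9 (compression).** *Let $H=I+\widehat A$, where $\widehat A$ is a sum of $N$ weighted outer products of item vectors. Let $j_0$ be a constant. In expected time $\widetilde O((1+N)^\nu)$, one can construct an envelope with $m\le1+2j_0d(\widehat A)$ and*
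$$8H^{-1}\preceq M\preceq48(I-P_j)+32H^{-1}\qquad(j=1,\dots,j_0).$$
*Here the $P_j$ are independent random projections with $\mathbb E[I-P_j]\preceq2H^{-1}$.*

**Proof.** Let $S$ be a DPP sample from the Gram matrix $G$ of the weighted vectors, and let $P_S$ project onto their span. For any vector $b$,
$$\sum_S\det(G_S)\,\|(I-P_S)b\|^2=\det(H+bb^\top)-\det H=\det(H)\ b^\top H^{-1}b.$$
Thus $\mathbb E[I-P_S]=H^{-1}$, a known identity [DKM20].

Draw $j_0$ independent samples, each conditioned on having size at most $2d(\widehat A)$. This event has probability at least $1/2$, so their projections $P_j$ satisfy the stated bound. Let $C$ be their union together with item 1, and let $P$ project onto its span. Set
$$M=16\,(I-P+PH^{-1}P).$$
Since $P=B_C^\top L_C^+B_C$, this is an envelope, and Woodbury's identity gives its matrix $W$.

Because $H\succeq I$, the triangle inequality gives $H^{-1}\preceq2(I-P)+2PH^{-1}P$ and $PH^{-1}P\preceq2H^{-1}+2(I-P)$. Together with $I-P\preceq I-P_j$, these prove the bounds. ∎

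The last auxiliary lemma is a variant of the projection-cost bounds in [CMM17].

**Lemma 10 (tail).** *Let $\Lambda=\Lambda(A)>0$ and $0<\gamma\le\Lambda/(100k)$. Form $\widehat A$ by Bernoulli sampling as in Proposition 2, with $p_i\ge r\,b_i^\top(\gamma I+A)^{-1}b_i$ and $r$ a sufficiently large multiple of $\log n$. Then w.h.p. $\Lambda/8\le\Lambda(\widehat A)\le2\Lambda$. For a sample of size $N$, one can compute $\Lambda(\widehat A)$ within a factor 2 in time $\widetilde O(N^\nu)$.*

**Proof.** Proposition 2 gives $\frac12A-\frac\gamma2I\preceq\widehat A\preceq\frac32A+\frac\gamma2I$. Let $Q_j$ project onto the eigenvectors of $A$ of index at least $j$.

For $j\in\{k,11k\}$, each random summand of $\operatorname{tr}(Q_j\widehat A)$ is at most $(\lambda_k+\gamma)/r\le2\Lambda/r$, and the mean of the sum is at most $\Lambda$. So w.h.p. $|\operatorname{tr}(Q_j(\widehat A-A))|\le\Lambda/4$. In particular, $\Lambda(\widehat A)\le\operatorname{tr}(Q_k\widehat A)\le2\Lambda$.

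For the lower bound, pad the spectrum with zeros. If $\lambda_k+\dots+\lambda_{11k-1}\ge\Lambda/2$, then $\Lambda(\widehat A)\ge\Lambda/4-5k\gamma\ge\Lambda/5$. Otherwise $\lambda_{11k}\le\Lambda/(20k)$, and $Q=Q_{11k}$ satisfies $\operatorname{tr}(QA)\ge\Lambda/2$. Then
$$\Lambda(\widehat A)\ge\operatorname{tr}(Q\widehat A)-k\|Q\widehat AQ\|\ge\frac\Lambda4-\frac{3\Lambda}{40}-\frac\Lambda{200}\ge\frac\Lambda8.$$

For the computation, every psd matrix of rank at least $k$ satisfies
$$e_k\le\Lambda e_{k-1}\qquad\text{and}\qquad je_j\ge\Lambda e_{j-1}\quad(1\le j\le k).\tag{7}$$
The first holds because the largest index of a $k$-set is at least $k$. The second follows from $je_j=\sum_{|J|=j-1}\big(\prod_{i\in J}\lambda_i\big)\sum_{i\notin J}\lambda_i$.

Thus $y=e_k(\widehat A)/e_{k-1}(\widehat A)$ lies between $\Lambda(\widehat A)/k$ and $\Lambda(\widehat A)$. Count the eigenvalues above each point of a geometric grid of ratio $1.1$ that covers $[y/(10N),ky]$. These $O(\log N)$ counts determine $\Lambda(\widehat A)$ within a factor 2. ∎

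**Proof of Lemma 2.** Let $J=\lceil\log_2n\rceil$ and $U_J=[n]$. Obtain $U_{j-1}$ from $U_j$ by keeping each element independently with probability $1/2$. W.h.p., $|U_0|=O(\log n)$ and $\sum_j|U_j|=O(n)$.

*Step 1: an independent set.* For a DPP put $C_0=\emptyset$. For a $k$-DPP we first find a set $C_0$ of $k$ linearly independent items, using a separate copy of the nested sets.

Suppose we have a basis of $U_j$ with fewer than $k$ elements, and let $P$ project onto its span. Apply Lemma 7 with $f_i(U)$ equal to 1 if $U$ has rank below $k$ and does not span $b_i$, and 0 otherwise. Here $k'=k$. So w.h.p. only $O(k\log n)$ items of $U_{j+1}$ lie outside the span.

A Gaussian probe with $I-P$ in place of $M$ is almost surely nonzero exactly when its node contains such an item. A tree search therefore finds them all, in time $O(|U_{j+1}|k+k^\nu\operatorname{polylog}n)$. Extend the basis, and continue until it has $k$ elements.

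From now on, add $C_0$ to every $U_j$. Write $A(U)=\sum_{i\in U}b_ib_i^\top$ and $A_j=A(U_j)$.

*Step 2: consecutive levels.* For $U\supseteq C_0$, let $\gamma(U)=1$ for a DPP and $\gamma(U)=\Lambda(A(U))/k>0$ for a $k$-DPP. Put
$$\tau_i(U)=b_i^\top\big(\gamma(U)I+A(U)\big)^{-1}b_i.$$
This is nonincreasing in $U$, and $\sum_{i\in U}\tau_i(U)\le2k$. We claim that, for $i\notin U$,
$$\min\{1,\tau_i(U)\}\le8\,\tau_i(U+i).\tag{8}$$

For a DPP this follows from $\tau_i(U+i)=\tau_i(U)/(1+\tau_i(U))$. For a $k$-DPP, use primes for the quantities of $U+i$. We may assume $\tau_i(U+i)\le1/8$, so that $b_ib_i^\top\preceq\frac18(\gamma'I+A')$.

Interlacing gives $\Lambda(A(U))\ge\Lambda'-\lambda_k'$. We also have $\Lambda(A(U))\ge\lambda_k(A(U))\ge\frac78\lambda_k'-\frac18\gamma'$. Use the first bound when $\lambda_k'\le\Lambda'/2$ and the second otherwise. In both cases $\gamma(U)\ge\gamma'/4$. Hence $\gamma(U)I+A(U)\succeq\frac18(\gamma'I+A')$, which proves (8).

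Apply Lemma 7 to the items outside $C_0$, with $k'=16k$. The items of $C_0$ add at most $k$. W.h.p., for every $j<J$,
$$\sum_{i\in U_{j+1}}\min\{1,\tau_i(U_j)\}=O(k\log n).\tag{9}$$

*Step 3: the recursion.* We maintain a scale $\alpha_j$ and a weighted sample of $O(Fk\operatorname{polylog}n)$ items, with sum of outer products $\widehat A_j$. With $H_j=I+\alpha_j\widehat A_j$, the invariants are
$$\tfrac12(I+\alpha_jA_j)\preceq H_j\preceq\tfrac32(I+\alpha_jA_j),\qquad d(\alpha_j\widehat A_j)=O(k).\tag{10}$$
For a DPP, $\alpha_j=1$. For a $k$-DPP we also maintain $100k\le\alpha_j\Lambda(A_j)\le6400k$. Start from $\widehat A_0=A_0$. For a $k$-DPP take $\alpha_0=400k/\widehat\Lambda_0$, where $\widehat\Lambda_j$ denotes the factor-2 estimate of $\Lambda(\widehat A_j)$.

Apply Lemma 9 to $H_j$. This gives an envelope $M_j$ for $\alpha_jL$, with $m=O(k)$ and $M_j\succeq4(I+\alpha_jA_j)^{-1}$. Its scores are $l_i=\alpha_jb_i^\top M_jb_i$.

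By the invariants, $\alpha_jb_i^\top H_j^{-1}b_i=O(\tau_i(U_j))$. So for each of the $j_0$ projections $P$ in Lemma 9, Jensen's inequality and (9) give
$$\mathbb E\sum_{i\in U_{j+1}}\min\{1,\alpha_j\|(I-P)b_i\|^2\}=O(k\log n).$$
By Markov's inequality and independence, one of these sums is $O(Fk\log n)$ except with probability $F^{-j_0}$. For a sufficiently large constant $j_0\ge4$, it follows that w.h.p.
$$\sum_{i\in U_{j+1}}\min\{1,l_i\}=O(Fk\log n).$$

Use Lemma 8 to keep each $i\in U_{j+1}$ independently with probability $\min\{1,rl_i\}$, and weight it by the inverse of this probability. This defines $\widehat A_{j+1}$. Since $A_{j+1}\succeq A_j$, Proposition 2 gives the first part of (10) at scale $\alpha_j$. Taking convex combinations with $I$, it also holds at every smaller scale. We check the other invariants separately for the two models.

- For a DPP, $d(\widehat A_{j+1})\le2\operatorname{tr}(\widehat A_{j+1}(I+A_{j+1})^{-1})$. This trace has mean at most $k$ and random summands at most $1/r$. As $k\ge1$, it is w.h.p. at most $2k$.
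- For a $k$-DPP, Lemma 10 applies with $\gamma=1/\alpha_j$, because $\Lambda(A_{j+1})\ge\Lambda(A_j)$. So $\widehat\Lambda_{j+1}/\Lambda(A_{j+1})\in[1/16,4]$. The choice $\alpha_{j+1}=\min\{\alpha_j,400k/\widehat\Lambda_{j+1}\}$ maintains the bounds on the scale. Moreover, $d(\alpha_{j+1}\widehat A_{j+1})\le k+\alpha_{j+1}\Lambda(\widehat A_{j+1})=O(k)$.

*Step 4: the output.* Return $\bar\alpha=\alpha_J$ and $M=M_J$. When the invariants hold, $M$ is valid and $\bar\alpha\operatorname{tr}(H_J^{-1}A)\le2d(\bar\alpha A)=O(k)$. Lemma 9 and Markov's inequality then give $\Pr(\ell>cyk)\le y^{-j_0}$ for all $y\ge1$. This proves both that $\ell=O(Fk)$ w.h.p. and the moment bound.

W.h.p. the total work is $O(nk+F^3k^\nu\operatorname{polylog}n)$. On failure events, every step still has expected cost $\mathrm{poly}(n)$. If a step is undefined, we return $\bar\alpha=1$ and $M=I$. By (4), the expected running time is $O(nk+k^\omega)$. ∎

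## C Omitted proofs for the reduction to k-DPPs

**Proof of Lemma 6.** Let $f(\alpha)=\Pr_{\mathrm{DPP}(\alpha L)}(|S|\ge k)$ and $\Lambda=\Lambda(A)$. We search the interval $[\bar\alpha/(12800k),\ \bar\alpha/2]$.

At the left end, $\alpha\Lambda\le1/2$. A size of at least $k$ requires a success among the Bernoulli variables of index at least $k$. Hence $f\le\alpha\Lambda\le1/2$ there.

At the right end, $\alpha\Lambda\ge2k$. By (7), $\Pr(|S|=j)\ge2\Pr(|S|=j-1)$ for all $j\le k$. Hence $f\ge1/2$ there.

The derivative of $f$ with respect to $\log\alpha$ is $\operatorname{Cov}(\mathbf 1_{|S|\ge k},|S|)$. It is nonnegative and at most $\sqrt{d(\bar\alpha A)}=O(\sqrt k)$.

Bisect in $\log\alpha$. At each midpoint, Theorems 2 and 3 show that $O(\log n)$ attempts estimate $f$ within $1/16$, w.h.p. Stop if the estimate is within $3/16$ of $1/2$, in which case $f\in[1/4,3/4]$. Otherwise the estimate identifies a half of the interval that contains a solution of $f=1/2$.

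By the derivative bound, the search stops within $O(\log(2k))$ steps. We cap it at that length, and return $\bar\alpha/2$ if it has not stopped or if an estimate is unavailable. ∎
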